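# A Short Existence Proof for Quasiconvex Symmetric Vector Quasi-Equilibrium Problems with Cone-Semicontinuous Payoffs

Claude

*Autonomous unpublished manuscript*

A short proof is given of the existence theorem of Wang, Zhang, and Fang for symmetric vector quasi-equilibrium problems with cone-quasiconvex payoffs on compact convex metrizable sets. Their two semicontinuity conditions are taken in the form that their own proof uses; a counterexample shows that the printed form is insufficient. The new proof needs neither compact payoff images nor lower semicontinuous constraints, and it replaces proper quasiconvexity by natural quasiconvexity. For continuous constraints, the two conditions are needed only along feasible sequences. Generalized Levitin-Polyak well-posedness follows under one further semicontinuity condition.

## 1. Introduction

Equilibria of games with coupled constraints go back to Debreu [1]. Tian and Zhou [2] extended the existence theory to a class of discontinuous real payoffs. In 2003, Fu [3] formulated a two-player problem with vector payoffs, the symmetric vector quasi-equilibrium problem (SVQEP), and solved it for continuous, properly quasiconvex mappings. Farajzadeh [4] treated demicontinuous, naturally quasiconvex mappings.

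In 2014, Wang, Zhang, and Fang [5, Theorem 4] stated an existence theorem that permits discontinuous payoffs. Their proof, the only one we know of, works with the sets of all weak minimizers of the two payoffs. It refers to Fu's argument for the nonemptiness and convexity of these sets, under compactness of the payoff images and proper quasiconvexity. It then makes two uses of a perturbation lemma modeled on [6].

In this paper we minimize one real function instead. Its set of minimizers is immediately nonempty and convex, and one chain of inequalities shows that this set has closed graph. No theory of efficient points and no perturbation lemma is needed. The only results quoted in the proof are the Hahn-Banach and Kakutani-Fan-Glicksberg theorems.

The statement requires one correction. Conditions (2) and (3) of [5, Theorem 4] are printed for the payoffs at feasible points, whereas the proof in [5] applies them to the payoffs after a player deviates. *Read literally, the printed theorem is false* (Example 5). Theorem 3 proves it with the two conditions as they are used in [5], and with the other assumptions weakened. Theorem 6 stays closer to the printed wording by imposing the conditions only along feasible sequences. It yields the printed theorem verbatim whenever unilateral deviations preserve feasibility (Corollary 7).

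The ingredients are known. Composing a naturally quasiconvex mapping with a positive linear functional is a device of Tanaka [7], used for (SVQEP) by Farajzadeh [4]. Adding the players' payoffs is due to Nikaidô and Isoda [8]. The closest scalar result is that of Tian and Zhou [2, Theorems 1 and 2]. Condition (H3) below is a vector form of their feasible path transfer semicontinuity, and our closed graph step is a sequential version of their maximum theorem. Their equilibrium theorem does not apply here as stated, since it takes payoffs semicontinuous everywhere and constraints depending only on the opponents. Hypotheses confined to feasible points appear, in finite dimensions and with a different method, in [9]. For the extension of convex-valued maps, which underlies Theorem 6, see [10].

Section 2 fixes the notation. Section 3 contains the existence proof and the comparison with the printed statement. Section 4 deals with well-posedness.

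## 2. Preliminaries

The setting is that of [5, Section 3]. The spaces $X$ and $Y$ are real, metrizable, and locally convex, and $C\subset X$, $D\subset Y$ are nonempty, compact, and convex. The space $Z\neq\{0\}$ is a real metrizable topological vector space, ordered by a closed convex pointed cone $P$, and $k_0\in\operatorname{int}P$ is fixed. Thus $0\notin\operatorname{int}P$ and $P+\operatorname{int}P\subset\operatorname{int}P$.

All metrics are denoted by $d$. The relation $d(a,a_n\pm P)\to0$ means exactly that $a_n\pm p_n\to a$ for some $p_n\in P$.

Put $Q=C\times D$. The data are $S:Q\to2^C$, $T:Q\to2^D$, and $f,g:Q\to Z$. We always write $z=(x,y)$ and $w=(u,v)$ for points of $Q$, and likewise with subscripts. Set

$$K(z)=S(z)\times T(z),\qquad F=\{z\in Q: z\in K(z)\}.\tag{1}$$

The points of $F$ are called *feasible*. A *solution of (SVQEP)* is a point $z\in F$ such that

$$f(u,y)-f(x,y)\notin-\operatorname{int}P,\quad g(x,v)-g(x,y)\notin-\operatorname{int}P\qquad\forall\,(u,v)\in K(z).\tag{2}$$

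*Definition 1.* A mapping $\varphi$ from a convex set into $Z$ is *naturally $P$-quasiconvex* if, for every point $c$ of every segment $[a,b]$ in that set, some $\mu\in[0,1]$ satisfies

$$\varphi(c)\in\mu\varphi(a)+(1-\mu)\varphi(b)-P.\tag{3}$$

It is *properly $P$-quasiconvex* if $\mu$ can always be taken in $\{0,1\}$.

**Lemma 2** (Kakutani-Fan-Glicksberg; see [11, Corollary 17.55]). *A set-valued map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are nonempty and convex.*

A result of this kind cannot be avoided: when $f=g=0$ and $D$ is a point, Theorem 3 below is Lemma 2 for $C$.

## 3. Existence Results for (SVQEP)

**Theorem 3.** *Assume that*

**(H1)** *$S$ and $T$ have closed graphs and nonempty convex values;*

**(H2)** *whenever $z_n\to z$ in $Q$, $w_n\in K(z_n)$, and $w_n\to w\in K(z)$,*

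$$d\big(f(u,y),f(u_n,y_n)-P\big)\to0,\qquad d\big(g(x,v),g(x_n,v_n)-P\big)\to0;\tag{4}$$

**(H3)** *whenever $z_n\to z$ in $Q$ and $w\in K(z)$, there are $w_n\in K(z_n)$, not necessarily convergent, with*

$$d\big(f(u,y),f(u_n,y_n)+P\big)\to0,\qquad d\big(g(x,v),g(x_n,v_n)+P\big)\to0;\tag{5}$$

**(H4)** *$f(\cdot,y)$ and $g(x,\cdot)$ are naturally $P$-quasiconvex for all $(x,y)\in Q$.*

*Then (SVQEP) is solvable.*

*Proof.* The open convex set $\operatorname{int}P$ misses $0$, so the Hahn-Banach theorem gives a continuous linear functional $\ell$ that is positive on $\operatorname{int}P$. It is nonnegative on $P$, the closure of $\operatorname{int}P$. Define

$$h(z,w)=\ell(f(u,y))+\ell(g(x,v)),\qquad M(z)=\operatorname*{argmin}_{w\in K(z)}h(z,w).\tag{6}$$

Since $\ell$ is continuous and nonnegative on $P$, (4) implies $h(z,w)\le\liminf h(z_n,w_n)$, and (5) implies $\limsup h(z_n,w_n)\le h(z,w)$.

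(I) *$M(z)$ is nonempty and convex.* By (H2) with $z_n=z$, the function $h(z,\cdot)$ is lower semicontinuous on the compact set $K(z)$, so it attains its minimum. The set $M(z)$ is the product of the sets of minimizers of $\ell(f(\cdot,y))$ on $S(z)$ and of $\ell(g(x,\cdot))$ on $T(z)$. Applying $\ell$ to (3) shows that these two functions are quasiconvex, so both factors are convex.

(II) *$M$ has closed graph.* Let $z_n\to z$ and $w_n\to w$ with $w_n\in M(z_n)$. Then $w\in K(z)$ by (H1). Take $w'\in M(z)$, and let $w_n'\in K(z_n)$ be the points that (H3) provides for $w'$. Then

$$h(z,w)\le\liminf h(z_n,w_n)\le\limsup h(z_n,w_n')\le h(z,w'),\tag{7}$$

so $w\in M(z)$.

(III) By Lemma 2, there is a point $z\in M(z)$. It is feasible, and the product form of $M(z)$ shows that $\ell$ is nonnegative on both differences in (2). Since $\ell$ is negative on $-\operatorname{int}P$, the point $z$ is a solution. $\square$

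*Remark 4.* Conditions (H2) and (H3) are those used in formulas (17) and (18) of [5], where $(x_n,y_n)$ is an arbitrary convergent sequence in $C\times D$. Step (II) needs (H3) only at points of $M(z)$, whose components are weak minimizers. So the proof also works if [5, (18)] is assumed only for weak minimizers.

The other assumptions of [5, Theorem 4] are the following.

**(W1)** $S$ and $T$ are continuous (upper and lower semicontinuous) with nonempty closed convex values; the sets $f(S(z),y)$ and $g(x,T(z))$ are compact; and $f(\cdot,y)$, $g(x,\cdot)$ are properly $P$-quasiconvex.

These imply (H1) and (H4). In place of (H2) and (H3), the printed statement has the next two conditions.

**(W2)** If $z_n\to z$ in $F$, then (4) holds with $w_n=z_n$ and $w=z$.

**(W3)** If $(x,y)\in F$, $y_n\to y$, and $y_n\in T(x_n,y_n)$, then $d(f(x,y),f(u_n,y_n)+P)\to0$ for some $u_n\in S(x_n,y_n)$; and symmetrically for $g$.

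*Example 5.* Conditions (W1)–(W3) do not imply solvability. Take $C=D=[0,1]$, $Z=\mathbb R$, $P=\mathbb R_+$, $S(x,y)=[0,1]$, $T(x,y)=\{x\}$, $g=0$, and

$$f(x,y)=\begin{cases}y-x,&y<1/2,\\ x-y,&y\ge1/2.\end{cases}\tag{8}$$

Condition (W1) holds, since $f(\cdot,y)$ is real and affine. The set $F$ is the diagonal, where $f$ vanishes. This gives (W2), and also (W3) with $u_n=y_n$. But no point $(y,y)$ is a solution, because $f(1,y)<0$ for $y<1/2$ and $f(0,y)<0$ for $y\ge1/2$.

Nor is it enough to correct just one of the two conditions. In both of the following variants, (W1) holds and there is no solution.

(i) Replace $f$ by its sign. Then (W2) holds. So does (H3), since the minimum in $x$ equals $-1$ for every $y$.

(ii) Keep (8) for $y\ne1/2$ and put $f(x,1/2)=\min\{x,1/2\}-1$. Then $f$ is lower semicontinuous, so (H2) holds. Condition (W3) needs checking only at $(1/2,1/2)$. There, take $u_n=1$, $1/2$, or $0$ according as $y_n$ is less than, equal to, or greater than $1/2$.

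The deviation $w$ must therefore be allowed to differ from $z$ in both conditions. The printed restriction to feasible $z$ and $z_n$, however, can be kept at the cost of one more step.

**Theorem 6.** *Let $S$ and $T$ be continuous with nonempty closed convex values. Assume (H4), and assume (H2) and (H3) only for sequences $z_n\to z$ in $F$. Then (SVQEP) is solvable.*

*Proof.* The set $F$ is closed, and it is nonempty by Lemma 2. Steps (I) and (II), applied in $F$, show that $M(z)$ is nonempty and convex for $z\in F$ and that $G=\{(z,w):z\in F,\ w\in M(z)\}$ is closed. For $z\in Q$, put

$$\Gamma(z)=\operatorname*{argmin}_{w\in K(z)}d\big((z,w),G\big),\qquad N(z)=\overline{\operatorname{co}}\,\Gamma(z)\subset K(z).\tag{9}$$

For $z\in F$ the minimum is $0$, so $N(z)=\Gamma(z)=M(z)$.

Berge's theorem [11, Theorem 17.31] states that the minimizers of a jointly continuous function over a continuous map with nonempty compact values form an upper semicontinuous map with nonempty values. This applies to $\Gamma$.

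If $w\notin N(z)$, choose a continuous linear functional $\lambda$ and a number $\alpha$ with $\lambda<\alpha$ on $N(z)$ and $\lambda(w)>\alpha$. For $z'$ near $z$ we have $\Gamma(z')\subset\{\lambda<\alpha\}$, so $N(z')$ misses the neighborhood $\{\lambda>\alpha\}$ of $w$. Hence $N$ has closed graph.

Lemma 2 gives a point $z\in N(z)\subset K(z)$. Then $z\in F$, so $z\in M(z)$, and $z$ is a solution as in (III). $\square$

**Corollary 7.** *Suppose that $(u,y)$ and $(x,v)$ are feasible whenever $z\in F$ and $w\in K(z)$, as happens when $S$ and $T$ are constant. Then (W1)–(W3) imply that (SVQEP) is solvable.*

*Proof.* Let $z_n\to z$ in $F$. Condition (W2), applied to $(u_n,y_n)\to(u,y)$ and to $(x_n,v_n)\to(x,v)$, gives (H2) for this sequence. Condition (W3), applied at $(u,y)$ and at $(x,v)$, gives (H3). Now use Theorem 6. $\square$

## 4. Well-Posedness of (SVQEP)

We finish with the corresponding form of the well-posedness results in [5].

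*Definition 8* (see [5]). A sequence $z_n\in Q$ is a *Levitin-Polyak (LP) sequence* if there are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that $d(x_n,S(z_n))\le\varepsilon_n$, $d(y_n,T(z_n))\le\varepsilon_n$, and, for all $(u,v)\in K(z_n)$,

$$f(u,y_n)-f(z_n)+\varepsilon_nk_0\notin-\operatorname{int}P,\qquad g(x_n,v)-g(z_n)+\varepsilon_nk_0\notin-\operatorname{int}P.\tag{10}$$

The problem is *generalized LP well-posed* if it is solvable and each LP sequence has a subsequence converging to a solution.

**Theorem 9.** *Assume (H1)–(H4) and*

**(H5)** *$d(f(z),f(z_n)-P)\to0$ and $d(g(z),g(z_n)-P)\to0$ whenever $z_n\in Q$ and $z_n\to z\in F$.*

*Then the problem (SVQEP) is generalized LP well-posed.*

*Proof.* Theorem 3 gives solvability. Given an LP sequence, pass to a subsequence with $z_n\to z$. Then $z\in F$ by (H1).

Suppose that $f(u,y)-f(z)\in-\operatorname{int}P$ for some $u\in S(z)$. By (H3) and (H5), there are $u_n\in S(z_n)$ and $p_n,q_n\in P$ with

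$$\big(f(u_n,y_n)+p_n\big)-\big(f(z_n)-q_n\big)+\varepsilon_nk_0\longrightarrow f(u,y)-f(z).\tag{11}$$

For large $n$ the left side lies in $-\operatorname{int}P$, and it stays there when $p_n+q_n$ is subtracted. This contradicts (10). The same argument applies to $g$. $\square$

*Remark 10.* Conditions (H2), (H3), and (H5) hold when $S,T,f,g$ are continuous. Theorem 16 of [5] asserts well-posedness under (H1), (H4), and continuity of $S,T$ when $f,g$ are merely demicontinuous, that is, continuous for the weak topology of $Z$. Theorem 9 proves that assertion for finite-dimensional $Z$. The examples below show that (H5) cannot be dropped and that the assertion can fail in infinite dimensions.

*Example 11.* Let $C=[0,1]^2$, $D=\{0\}$, $S\equiv[0,1]\times\{0\}$, $T\equiv D$, $Z=\mathbb R$, $P=\mathbb R_+$, and $g=0$. Put $f((s,t),0)=s$ for $t=0$ and $f((s,t),0)=0$ for $t>0$.

The sublevel sets of $f$ are convex and its restriction to $F$ is continuous, so (H1)–(H4) and (W1)–(W3) all hold. The points $((1,1/n),0)$ form an LP sequence whose limit is not a solution. Thus [5, Theorem 12], which asserts well-posedness under the existence hypotheses alone, needs a further assumption such as (H5).

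*Example 12.* Let $Z$ be the space of convergent real sequences with the supremum norm, $P$ its nonnegative cone, and $k_0=(1,1,\dots)$. Let $e_n$ be the unit vectors. Define $e:[0,1]\to Z$ by $e(0)=0$, $e(1/n)=e_n$, and affine interpolation on each interval $[1/(n+1),1/n]$. Since $e_n\to0$ weakly, $e$ is weakly continuous.

Take $C=D=[0,1]$, $S\equiv C$, $T\equiv D$, $g=0$, and $f(x,y)=x(k_0-e(y))$. Then $f$ is demicontinuous and affine in $x$. The $n$th coordinate of $f(\cdot,1/n)$ vanishes, so $(1,1/n)$ is an LP sequence. Its limit $(1,0)$ is not a solution, because $f(0,0)-f(1,0)=-k_0$.
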